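# Maximal inequalities and strong laws for suprema of empirical processes centered at their mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z_k$ be the supremum of a possibly non-centered empirical process built on $k$ iid observations with envelope $M$. For fixed $k$, the variable $Z_k-\mathbb E[Z_k]$ is known to concentrate like a real sum. We show that this analogy fails for the whole trajectory. The best constant in the Kolmogorov type inequality $\mathbb E\max_{k\le n}|Z_k-\mathbb E[Z_k]|\le K_n\sqrt n\,\|M\|_2$ is $K_n=\sqrt{\log n}+O(1)$. The law of the iterated logarithm and the Marcinkiewicz–Zygmund law can both fail, and we find the optimal rates that replace them. For norms of sums in a Banach space of type $p\in\,]1,2[$, under a moment of order greater than 2, the almost sure rate is $o(\sqrt n(\log n)^{1/p-1/2})$. In $\ell_p$ this is optimal, even for bounded symmetric variables, once an arbitrarily small change of norm is allowed. For the usual norm, such variables obey the bounded law of the iterated logarithm.

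*Keywords:* empirical processes, maximal inequalities, law of the iterated logarithm, martingale method, type.

## 1. Introduction

Consider a countable set $\mathcal T$ and iid families $X_k=(X_{k,t})_{t\in\mathcal T}$, $k\ge1$, of centered real random variables. The envelopes $M_k:=\sup_t|X_{k,t}|$ are always assumed integrable, and we write $M=M_1$. Given a deterministic drift $(c_t)_{t\in\mathcal T}$ which is bounded above, put
$$S_{k,t}:=X_{1,t}+\dots+X_{k,t},\qquad Z_k:=\sup_{t\in\mathcal T}\{S_{k,t}+kc_t\}.\tag{1.1}$$

**Remark 1.1.** Let $X$ be a centered random vector in a separable Banach space, and let $S_k$ be the partial sums of its independent copies. Taking $c=0$, and for $\mathcal T$ a countable norming subset of the dual ball, gives $Z_k=\|S_k\|$ and $M=\|X\|$.

The martingale argument of Yurinskii [Yur74] and de Acosta [dA81] shows that, however large $\mathbb E[Z_n]$ is,
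$$\operatorname{Var}(Z_n)\le n\,\mathbb E[M^2].\tag{1.2}$$
For a real sum, such a bound comes with Kolmogorov's maximal inequality and the law of the iterated logarithm. We ask whether this remains true for suprema. In other words, how large is
$$D_n:=\max_{k\le n}\big|Z_k-\mathbb E[Z_k]\big|\ ?\tag{1.3}$$

Much is known at a fixed time. In the bounded case, Talagrand's inequality [Tal96], with the constants of Bousquet [Bou03] and Klein and Rio [KR05], brings in the wimpy variance $\sigma^2:=\sup_t\mathbb E[X_{1,t}^2]$. In the unbounded case, Adamczak [Ada08] and Einmahl and Li [EL08] bound the deviations above $(1+\varepsilon)\mathbb E[Z_n]$. Marchina [Mar21], whose paper is our starting point, proves two-sided Fuk–Nagaev inequalities around $\mathbb E[Z_n]$ itself, for every drift.

The available maximal inequalities, such as [Mar21, Remark 2.3], use the fact that $(Z_k)$ is a submartingale when $c=0$. They compare $\max_{k\le n}Z_k$ with the *terminal* mean $\mathbb E[Z_n]$. Likewise, the strong limit theorems in Banach spaces [dA81, LT91, EL08] concern $\|S_n\|/a_n$ for normalizations such that $S_n/a_n$ is bounded in probability. These results do not determine the size of $D_n$ when the mean is much larger than the fluctuations. In that regime the only general tool we know of is a union bound over $k$, which gives $\mathbb E[D_n]\le\sqrt{2n\log(2n)}$ if $M\le1$.

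We prove that a logarithm is really there. The worst possible value of $\mathbb E[D_n]/\|M\|_2$ is equivalent to $\sqrt{n\log n}$. In a space of type $p$, and under a moment of order greater than 2, the power of the logarithm drops to $1/p-1/2$. A "law of fractional logarithm" also appears, for different reasons, in the work of Paquette and Zeitouni [PZ17] on GUE minors.

### 1.1. Quantiles and weak moments

For an integrable real variable $\xi$ and $u\in\,]0,1]$, let $Q_\xi(u):=\inf\{x:\mathbb P(\xi>x)\le u\}$. The Conditional Value-at-Risk is $\widetilde Q_\xi(u):=u^{-1}\int_0^uQ_\xi(v)\,dv$. It is monotone and subadditive in $\xi$. It satisfies $\widetilde Q_\xi(1)=\mathbb E[\xi]$ and $\mathbb P(\xi>\widetilde Q_\xi(u))\le u$. We also set $\Lambda_r(\xi):=\sup_{x>0}x\,\mathbb P(\xi>x)^{1/r}$.

### 1.2. Organization of the paper

Section 2 contains the maximal inequalities, and Section 3 the almost sure rates. Section 4 deals with the geometry of the norm. The proofs are collected in Section 5.

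### 1.3. About the logarithmic factor

Our bounds involve
$$E_k:=\frac1k\,\mathbb E\sup_{t}S_{k,t},\qquad A_n:=\sum_{k=1}^nE_k,\qquad w_n:=\inf_{\lambda\ge0}\Big\{\frac{2\lambda A_n}{n}+\mathbb E[M^2\mathbb 1_{M>\lambda}]\Big\}.$$
None of these depends on the drift. Note that $A_n\le n\mathbb E[M]$ and $w_n\le\mathbb E[M^2]$. The term $w_n$ plays the role of the corrective term $v_n$ of [Mar21]. It tends to 0 when $E_n\to0$ and $\mathbb E[M^2]<\infty$.

For the upper bounds, we enclose the trajectory of $Z_k-\mathbb E[Z_k]$ between $N$ pairs of martingales, up to an error $2A_n/N$. At the scale $\sqrt n$, about $A_n/\sqrt n$ martingales are therefore enough.

For the lower bounds, we use the fact that a sum of $k$ distinct basis vectors reveals the value of $k$. A suitable norm can read this "clock" and select a different linear form at each of many times.

## 2. Kolmogorov and Fuk–Nagaev type maximal inequalities

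### 2.1. Kolmogorov type inequality

**Theorem 2.1.** *Assume that $\mathbb E[M^2]<\infty$. For all positive integers $n$ and $N$,*
$$\mathbb E[D_n]\le\|M\|_2\sqrt{2n\log(2eN)}+\frac{2A_n}{N}.$$

Let $K_n$ be the smallest constant such that $\mathbb E[D_n]\le K_n\sqrt n\,\|M\|_2$ for all index sets, laws and drifts.

**Theorem 2.2.** *For all sufficiently large $n$,*
$$\sqrt{\log n}-1\le K_n\le\sqrt{\log n}+1.$$
*The lower bound is obtained with $Z_k=\|S_k\|_\infty$, for a symmetric vector $X$ in a cube $[-1,1]^m$, where $m$ and $X$ depend on $n$.*

### 2.2. Fuk–Nagaev type inequality

**Theorem 2.3.** *Assume that $\Lambda_r(M)<\infty$ for some $r>2$. For all positive integers $n,N$ and all $u\in\,]0,1]$,*
$$\widetilde Q_{D_n}(u)\le\sqrt{2n(\sigma^2+w_n)\log\frac{2eN}{u}}+\frac{2A_n}{N}+C_r\,\Lambda_r(M)\,n^{1/r}\big((\log N)^{1-1/r}+u^{-1/r}\big),$$
*where $C_r$ depends only on $r$.*

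**Remark 2.4.** If $E_k=O(k^{-1/2})$, then $A_n=O(\sqrt n)$ and $N$ can be kept bounded. In all cases, the coefficient of $\sigma\sqrt{2n\log(1/u)}$ is 1, as it is at a fixed time in [Mar21].

## 3. Almost sure rates

### 3.1. Square integrable envelope

We call $\mathcal T$ a Glivenko–Cantelli class if $\mathbb E\sup_t|S_{n,t}|=o(n)$. This always holds in the setting of Remark 1.1. Set
$$\omega_n:=\log\log n+\log(1+A_n/\sqrt n).$$

**Theorem 3.1.** *Assume that $\mathcal T$ is a Glivenko–Cantelli class and that $\mathbb E[M^2]<\infty$. Then, almost surely,*
$$D_n\le\sigma\sqrt{2n\log\log n}+o(\sqrt{n\omega_n}).$$
*In particular, $D_n=o(\sqrt{n\log n})$ almost surely. If moreover $\mathbb E\sup_tS_{n,t}=O(\sqrt n(\log n)^a)$ for some $a>0$, then*
$$\limsup_{n\to\infty}\frac{D_n}{\sqrt{2n\log\log n}}\le\sigma\quad\text{almost surely.}$$

**Theorem 3.2.** *Let $(\rho_n)$ be nondecreasing and unbounded, with $\rho_1=1$ and $\rho_n/\sqrt n$ nonincreasing. Let $\varepsilon_n>0$ tend to 0. There is a symmetric vector $X$ in a separable Banach space such that $\mathbb E\|X\|^2<\infty$, $\mathbb E\|S_n\|=O(\rho_n\sqrt n)$ and*
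$$\limsup_{n\to\infty}\frac{D_n}{\varepsilon_n\sqrt{n\log\rho_n}}=\infty\quad\text{almost surely.}$$
*If $\rho_n=\sqrt n$, then $X$ can be chosen bounded.*

Thus the rate $o(\sqrt{n\log n})$ cannot be improved, even for bounded vectors. Moreover, $(\log n)^a$ cannot be replaced in Theorem 3.1 by any $\rho_n$ as above with $\log\rho_n/\log\log n\to\infty$.

### 3.2. Envelope with a moment of order $s<2$

The Marcinkiewicz–Zygmund normalization $n^{1/s}$ also needs a correction.

**Theorem 3.3.** *Let $1<s<2$.*

(a) *If $\mathbb E[M^s]<\infty$, then $D_n=o\big(n^{1/s}(\log n)^{1-1/s}\big)$ almost surely.*

(b) *If $\varepsilon_n>0$ tends to 0, there is a symmetric vector $X$ in a separable Banach space such that $\mathbb E\|X\|^s<\infty$ and*
$$\limsup_{n\to\infty}\frac{D_n}{\varepsilon_n\,n^{1/s}(\log n)^{1-1/s}}=\infty\quad\text{almost surely.}$$

## 4. Norms of sums in spaces of type $p$

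In this section $Z_k=\|S_k\|$, and $\mathcal B$ is a separable Banach space. Recall that $\mathcal B$ has type $p$, with constant $T_p$, if $\mathbb E\|\sum\epsilon_ix_i\|\le T_p(\sum\|x_i\|^p)^{1/p}$ for all finite families $(x_i)$, where the $\epsilon_i$ are independent random signs.

### 4.1. A law of fractional logarithm

**Theorem 4.1.** *Let $\mathcal B$ have type $p\in\,]1,2[$, and let $X$ be centered with $\mathbb E\|X\|^r<\infty$ for some $r>2$. For $n\ge2$ and $u\in\,]0,1]$,*
$$\widetilde Q_{D_n}(u)\le C\|M\|_r\Big(\sqrt n\,(\log n)^{1/p-1/2}+\sqrt{n\log(1/u)}+(n/u)^{1/r}\Big),\tag{a}$$
*where $C$ depends only on $p$, $r$ and $T_p$. Moreover,*
$$D_n=o\big(\sqrt n\,(\log n)^{1/p-1/2}\big)\quad\text{almost surely.}\tag{b}$$

**Theorem 4.2.** *Let $1\le p<2$, and assume that $\mathcal B$ contains the spaces $\ell_p^d$, $d\ge1$, with uniformly bounded distortion. Let $\delta>0$, and let $\varepsilon_n>0$ tend to 0. There are a bounded symmetric vector $X$ in $\mathcal B$ and a norm lying between $\|\cdot\|$ and $(1+\delta)\|\cdot\|$ for which*
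$$\limsup_{n\to\infty}\frac{D_n}{\varepsilon_n\sqrt n\,(\log n)^{1/p-1/2}}=\infty\quad\text{almost surely.}$$

The two theorems match for $\ell_p$ and $L^p[0,1]$, $1<p<2$. By the Maurey–Pisier theorem (see [LT91, Chapter 9]), Theorem 4.2 applies whenever the supremum $p$ of the types of $\mathcal B$ is smaller than 2.

### 4.2. Two cases without a logarithmic factor

The change of norm in Theorem 4.2 cannot be dispensed with. Nor can the phenomenon be seen on Gaussian vectors.

**Proposition 4.3.** *Assume one of the following:*

(i) *$X$ is symmetric with values in $\ell_p$ or $L^p[0,1]$, $1\le p\le2$, equipped with the usual norm, and $\|X\|\le1$;*

(ii) *$X$ is a centered Gaussian vector in $\mathcal B$, and $\sigma\le1$.*

*Then $\mathbb E\exp(D_n^2/(Cn))\le2$ for a universal constant $C$. Consequently, $D_n=O(\sqrt{n\log\log n})$ almost surely.*

## 5. Proofs

### 5.1. Preliminaries

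Let $\mathbb E_i$ denote conditional expectation given $X_1,\dots,X_i$.

**Lemma 5.1.** *Let $\mathcal T$ be finite and $N\ge1$. There is a family $\mathcal L$ of at most $2N$ martingales, starting from 0, such that*
$$D_n\le\frac{2A_n}{N}+\max_{L\in\mathcal L}\ \max_{k\le n}L_k.$$
*Each of them has increments $G_i-\mathbb E_{i-1}[G_i]$, where $(G_i)$ is adapted and*
$$|G_i|\le M_i,\qquad\sum_{i=1}^n\mathbb E_{i-1}[G_i^2]\le n(\sigma^2+w_n).\tag{5.1}$$

*Proof.* Adding a constant to $c$ does not change $D_n$, so we assume $\max_tc_t=0$. For integer $k$ and real $l\ge0$, set
$$F(k,l):=\max_t\{S_{k,t}+lc_t\},\qquad f(k,l):=\mathbb E[F(k,l)].$$
The function $f$ is nonnegative and nondecreasing in $k$. It is convex and nonincreasing in $l$, and $f(k,0)=kE_k$.

*Step 1: a partition of time.* Let $1\le a\le b$ and $\theta=a/b$. The vector $\theta S_b$ is the average of the sums $\sum_{i\in I}X_i$ over the subsets $I\subset\{1,\dots,b\}$ of size $a$. Hence $\theta f(b,l/\theta)\le f(a,l)$. In particular, $(E_k)$ is nonincreasing. Since $a=\theta^2(b/\theta)$, convexity gives
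$$f(b,a)\le(1-\theta^2)\,bE_b+\theta^2f(b,b/\theta)\le2(b-a)E_b+f(a,b).$$
Therefore $f(b,a)-f(a,b)\le2(A_b-A_a)$.

Cut $[0,A_n]$ into $N$ intervals of equal length, and group the integers $k\le n$ according to the interval containing $A_k$. This gives at most $N$ blocks $\{a,\dots,b\}$, each satisfying
$$f(b,a)-f(a,b)\le2A_n/N.\tag{5.2}$$

*Step 2: the martingales.* Order $\mathcal T$. For $m\le n$ and $l\ge0$, let $\tau$ be the first index attaining $F(m,l)$, and define
$$L_k^{m,l}:=\mathbb E_k[S_{n,\tau}+lc_\tau]-f(m,l).$$
Thus $L_k^{m,l}+f(m,l)$ equals $\mathbb E_k[F(m,l)]$ for $k\le m$, and equals $S_{k,\tau}+lc_\tau$ for $k\ge m$. For $a\le k\le b$, the inequality $c\le0$ and Jensen's inequality yield
$$L_k^{a,b}+f(a,b)\le Z_k\le L_k^{b,a}+f(b,a).$$
Taking expectations, $f(a,b)\le\mathbb E[Z_k]\le f(b,a)$. By (5.2), the martingales $L^{b,a}$ and $-L^{a,b}$ attached to the blocks give the stated bound on $D_n$.

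*Step 3: the increments.* Here we follow the leave-one-out and exchangeability argument of [Mar21, Section 5.1]. Since (5.1) is invariant under a change of sign, it suffices to treat $L^{m,l}$.

For $i>m$, take $G_i=\xi_i=X_{i,\tau}$. For $i\le m$, let $F^{(i)}$ be $F(m,l)$ computed without $X_i$, and let $\tau_i$ be its first maximizer. Set
$$G_i:=\mathbb E_i[F(m,l)-F^{(i)}],\qquad\xi_i:=\mathbb E_i[X_{i,\tau_i}].$$
In both cases the increment is $G_i-\mathbb E_{i-1}[G_i]$. From $X_{i,\tau_i}\le F(m,l)-F^{(i)}\le X_{i,\tau}$ we get $-M_i\le\xi_i\le G_i\le M_i$. By independence, $\mathbb E_{i-1}[\xi_i]=0$ and $\mathbb E_{i-1}[\xi_i^2]\le\sigma^2$.

The index $\tau$ is a symmetric function of $X_1,\dots,X_m$. Hence, for $i\le m$,
$$\mathbb E_{i-1}[G_i]\le\mathbb E_{i-1}[X_{i,\tau}]=\frac{\mathbb E_{i-1}[X_{i,\tau}+\dots+X_{m,\tau}]}{m-i+1}\le E_{m-i+1}.$$
It follows that $\sum_i\mathbb E_{i-1}[G_i-\xi_i]\le A_n$. Finally, for every $\lambda\ge0$,
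$$G_i^2\le\xi_i^2+2\lambda(G_i-\xi_i)+M_i^2\mathbb 1_{M_i>\lambda}.$$
Summing the conditional expectations proves (5.1). □

Along an increasing sequence of finite sets exhausting $\mathcal T$, the variables $D_n$ converge almost surely and in $L^1$. The bounds in Theorem 2.1 and in the next lemma increase with the index set. It is therefore enough to prove them for finite $\mathcal T$.

**Lemma 5.2.** *Let $x,y>0$. Set $\Gamma:=\sum_{i\le n}M_i\mathbb 1_{M_i>y}$ and $V:=n\min\{\sigma^2+w_n,\ \mathbb E[\min(M,y)^2]\}$. With probability at least $1-2Ne^{-x}$,*
$$D_n\le\frac{2A_n}N+\sqrt{2Vx}+\frac23xy+\Gamma+\mathbb E[\Gamma].$$

*Proof.* In each $L\in\mathcal L$, replace $G_i$ by $G_i\mathbb 1_{M_i\le y}$. This changes every $L_k$ by at most $\Gamma+\mathbb E[\Gamma]$. The new martingale has increments bounded by $2y$, and its predictable quadratic variation is at most $V$. By the maximal Bernstein–Freedman inequality [Fre75], its maximum exceeds $\sqrt{2Vx}+2xy/3$ with probability at most $e^{-x}$. A union bound over $\mathcal L$ concludes. □

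We shall also split off finite subclasses. Let $\pi$ map $\mathcal T$ into a finite subset $\mathcal T_0$. Primes will refer to the process $X'_{k,t}:=X_{k,t}-X_{k,\pi(t)}$, with the same drift, so that $M'\le2M$. Put $W_k:=\max_{t\in\mathcal T_0}|S_{k,t}|$. Since $|Z_k-Z_k'|\le W_k$,
$$D_n\le D_n'+\max_{k\le n}W_k+\mathbb E[W_n].\tag{5.3}$$

### 5.2. Construction of the examples

For a seminorm $\Psi$, we write $D_n(\Psi,X)$ for (1.3) with $Z_k=\Psi(S_k)$. We call $\Psi$ *polyhedral* if it is the maximum of the absolute values of finitely many continuous linear forms.

Let $\zeta$ be a finitely valued symmetric vector in $\mathbb R^d$, with partial sums $U_k$, and let $f_1,\dots,f_N$ be linear forms on $\mathbb R^d$. Fix $\alpha\in\,]0,1]$ and an integer $h\ge1$ with $Nh\le n/2$, and set $k_j:=n-(N-j)h$. Let $\|y\|_{(l)}$ be the sum of the $l$ largest absolute values of the coordinates of $y$. On $\mathbb R^{n^3}\times\mathbb R^d$, define
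$$\Psi(y,v):=\max_{j\le N}\Big\{\alpha\sqrt{n/k_j}\,\|y\|_{(k_j)}+|f_j(v)|\Big\},\qquad X:=(\epsilon e_I,\zeta).\tag{5.4}$$
Here $\epsilon$ is a random sign, $e_I$ is a uniformly chosen basis vector of $\mathbb R^{n^3}$, and $\epsilon,I,\zeta$ are independent. The seminorm $\Psi$ is polyhedral.

**Lemma 5.3.** *With probability at least $1-1/n$,*
$$D_n(\Psi,X)\ge\max_j|f_j(U_{k_j})|-\max_j\mathbb E|f_j(U_n)|-\mathbb E\Big(\max_j|f_j(U_n)|-\frac{\alpha h}3\Big)_+-1.$$

*Proof.* The event $\Omega_0$ that $I_1,\dots,I_n$ are distinct has probability at least $1-1/(2n)$. On $\Omega_0$, the first component $Y_k$ of $S_k$ satisfies, for $k,l\le n$,
$$\sqrt{n/l}\,\|Y_k\|_{(l)}=\sqrt{n/l}\,\min(k,l)=\sqrt{nk}\,\sqrt{\frac{\min(k,l)}{\max(k,l)}}.$$
This equals $\sqrt{nk}$ if $l=k$. If $k\ge n/2$ and $|l-k|\ge h$, it is at most $\sqrt{nk}\,(1-h/(2n))\le\sqrt{nk}-h/3$. Hence, on $\Omega_0$,
$$0\le\Psi(S_{k_j})-\alpha\sqrt{nk_j}-|f_j(U_{k_j})|\le\Big(\max_i|f_i(U_{k_j})|-\frac{\alpha h}3\Big)_+.$$
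Outside $\Omega_0$, the upper bound holds after adding $2n$, which costs at most 1 in expectation. Use the lower bound for $\Psi(S_{k_j})$ and the upper bound for $\mathbb E[\Psi(S_{k_j})]$. By Jensen's inequality, $k_j$ can be replaced by $n$ in the expectations. □

**Lemma 5.4.** *Suppose that either $s=2$ and $1\le p<2$, or $p=1$ and $1<s<2$. Set $\gamma:=1/p-1/s$. There is $\kappa>0$ with the following property. For large $n$, there are a finitely valued symmetric vector $X$ in a finite-dimensional $\ell_p$ space and a polyhedral seminorm $\Psi\le3\|\cdot\|_p$ such that $\mathbb E\|X\|_p^s\le2^s$ and*
$$\mathbb P\big(D_n(\Psi,X)\ge\kappa\,n^{1/s}(\log n)^\gamma\big)\longrightarrow1.$$
*If $s=2$, then $\|X\|_p\le2$.*

*Proof.* In (5.4), take
$$d=\lfloor(\gamma/2)\log_2n\rfloor,\qquad N=2^d,\qquad h=\lfloor n/(2N)\rfloor,\qquad\alpha=n^{1/p-1}.$$
Let $f_j=d^{1/p-1}\langle\theta_j,\cdot\rangle$, where $\theta_j$ runs through $\{-1,1\}^d$. Hölder's inequality gives $\Psi(y,v)\le\sqrt2\|y\|_p+\|v\|_p$.

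Put $\nu=n$ if $s=2$, and $\nu=d$ otherwise. Let $\beta=(n/\nu)^{1/s}$. With probability $\nu/n$, let $\zeta$ be uniform on $\{\pm\beta e_1,\dots,\pm\beta e_d\}$, and otherwise let $\zeta=0$. The stated bounds on $X$ follow.

Each $f_j(U_n)$ has standard deviation $\Sigma:=d^{1/p-1}\beta\sqrt\nu$. In both cases,
$$\Sigma\sqrt d=n^{1/s}d^\gamma,\qquad\Sigma\le n^{1/s},\qquad\alpha h\ge\tfrac14n^{1/s+\gamma/2}.$$
Moreover $\max_j|f_j(U_n)|=d^{1/p-1}\|U_n\|_1$ has second moment at most $d\Sigma^2$. Since $(z-a)_+\le z^2/a$, the terms subtracted in Lemma 5.3 add up to $O(\Sigma)$.

Each coordinate of $U_{k_1}/\beta$ has variance $v\ge\nu/(2d)\ge1/2$, and fourth moment at most $v+3v^2\le5v^2$. By Hölder's inequality, its first absolute moment is at least $\sqrt{v/5}$. Thus $\max_jf_j(U_{k_1})$ has mean at least $\Sigma\sqrt{d/10}$. By (1.2), its variance is at most $\Sigma^2$.

Let $J$ be the first index attaining this maximum. It is determined at time $k_1$, so $f_J(U_{k_J}-U_{k_1})$ has second moment at most $\Sigma^2$. As $d\to\infty$, Chebyshev's inequality gives $f_J(U_{k_J})\ge\Sigma\sqrt d/4$ with probability tending to 1. Lemma 5.3 concludes. □

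The next lemma is a gliding hump argument. It turns examples depending on $n$ into a single one.

**Lemma 5.5.** *Let $1<s\le2$, $\delta>0$ and $b_n\ge n^{1/s}$. For large $n$, let $X^n$ be a finitely valued symmetric vector in $\mathcal B$ with $\mathbb E\|X^n\|^s\le1$, and let $\Psi_n\le\|\cdot\|$ be polyhedral. Assume that $D_n(\Psi_n,X^n)/b_n\to\infty$ in probability.*

*Then there are integers $n_i$, weights $0<a_i\le2^{-i}$, and a norm between $\|\cdot\|$ and $(1+\delta)\|\cdot\|$, such that $X:=\sum_ia_iX^{n_i}$, with independent summands, satisfies $\limsup_nD_n/b_n=\infty$ almost surely for this norm.*

*Proof.* We choose increasing integers $n_i$ inductively, with $n_0=1$, and put $a_i=2^{-i}/n_{i-1}$. Whatever the choice, $\mathbb E\|X\|^s\le1$ and $\Psi:=\sum_ia_i\Psi_{n_i}\le\|\cdot\|$. Let $S_k^i$ be the partial sums associated with $X^{n_i}$. For $k\le n_i$,
$$|\Psi(S_k)-a_i^2\Psi_{n_i}(S_k^i)|\le R_i:=\sum_{j\ne i}a_j\max_{l\le n_i}\big(\Psi_{n_j}(S_l)+\|S_l^j\|\big).$$

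The terms $j>i$ contribute at most $2n_i\sum_{j>i}a_j\le1$ to $\mathbb E[R_i]$. The terms $j<i$ are controlled by finitely many centered real random walks, whose steps have $L^s$ norm at most 1. The inequalities of Doob and von Bahr–Esseen therefore give $\mathbb E[R_i]\le C_in_i^{1/s}\le C_ib_{n_i}$, where $C_i$ depends only on $s$ and $n_1,\dots,n_{i-1}$.

Choose $n_i$ so large that, with probability at least $1-2^{-i}$,
$$a_i^2D_{n_i}(\Psi_{n_i},X^{n_i})\ge(i+2^{i+1}C_i)\,b_{n_i}.$$
By Markov's inequality, $R_i+\mathbb E[R_i]\le2^{i+1}C_ib_{n_i}$ with probability at least $1-2^{-i}$. The Borel–Cantelli lemma then gives $D_{n_i}(\Psi,X)\ge i\,b_{n_i}$ for all large $i$, almost surely.

Finally,
$$\delta D_n(\Psi,X)\le D_n(\|\cdot\|+\delta\Psi,X)+D_n(\|\cdot\|,X).$$
For one of these two norms, $\limsup_nD_n/b_n=\infty$ with positive probability. This is a tail event, so it has probability 1. □

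### 5.3. Proofs of Section 2

*Proof of Theorem 2.1.* We use Delyon's inequality [Del09]: $\exp(z-z^2/6)\le1+z+z^2/3$ for all real $z$. It holds because the derivative of $\log(1+z+z^2/3)-z+z^2/6$ is $z^3/(9+9z+3z^2)$.

Fix $\lambda>0$ and apply it to $z=\lambda G_i$. Since $|G_i|\le M_i$, for each $L\in\mathcal L$ the process
$$\exp\Big(\lambda L_k-\lambda^2\sum_{i\le k}\big(M_i^2/6+\mathbb E[M^2]/3\big)\Big)$$
is a supermartingale starting from 1. Let $\Theta$ be the maximum of the exponents over $L\in\mathcal L$ and $0\le k\le n$. Then $\mathbb P(\Theta>x)\le2Ne^{-x}$, so $\mathbb E[\Theta]\le\log(2eN)$. Lemma 5.1 gives
$$\mathbb E[D_n]\le\frac{2A_n}N+\frac{\log(2eN)}\lambda+\frac{\lambda n\mathbb E[M^2]}2.$$
It remains to optimize in $\lambda$. □

*Proof of Theorem 2.2.* Theorem 2.1, with $N=\lceil\sqrt{n\log n}\,\rceil$ and $A_n\le n\|M\|_2$, gives $K_n\le\sqrt{\log n}+o(1)$.

For the lower bound, use (5.4) with
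$$\alpha=1/\log n,\qquad h=\lceil3\sqrt n\log^2n\rceil,\qquad d=N=\lfloor\sqrt n/\log^3n\rfloor.$$
Let $\zeta$ be uniform on $\{-1,1\}^N$, and let $f_j$ be the coordinate forms. For large $n$, we have $\Psi(X)\le1+\sqrt2/\log n$ and $k_1\ge n(1-4/\log n)$.

The processes $f_j(U_k)$ are independent simple random walks. Thus $\mathbb E|f_j(U_n)|\sim\sqrt{2n/\pi}$. Since $\alpha h/3\ge\sqrt n\log n$, Hoeffding's inequality shows that the last expectation in Lemma 5.3 tends to 0.

Let $x=(2\log N-4\log\log N)^{1/2}=\sqrt{\log n}-o(1)$. By the classical moderate deviation estimate for the binomial law, uniformly in $j$,
$$\mathbb P\big(f_j(U_{k_j})\ge x\sqrt{k_j}\big)\sim\frac{e^{-x^2/2}}{x\sqrt{2\pi}}.$$
These probabilities exceed $(\log N)/N$ for large $n$. By independence, at least one of the $N$ events occurs with probability at least $1-1/N$. Since $\sqrt{2/\pi}<0.8$, Lemma 5.3 gives, for large $n$,
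$$\mathbb P\big(D_n(\Psi,X)\ge\sqrt n\,(\sqrt{\log n}-0.9)\big)\ge1-2/N.\tag{5.5}$$

Divide $X$ by $1+\sqrt2/\log n$ and take expectations. This yields $K_n\ge\sqrt{\log n}-0.9-o(1)$. The linear forms defining $\Psi$ carry the example into a space $\ell_\infty^m$. □

*Proof of Theorem 2.3.* Write $\Lambda=\Lambda_r(M)$, $x=\log(2eN/u)$ and $y=\Lambda(n/x)^{1/r}$. Lemma 5.2 bounds the quantile of $D_n-\Gamma-\mathbb E[\Gamma]$ at every level $v\le u$. The average of $\log(2N/v)$ over $v\in\,]0,u]$ is $x$. By concavity and subadditivity,
$$\widetilde Q_{D_n}(u)\le\frac{2A_n}N+\sqrt{2Vx}+\frac23xy+2\mathbb E[\Gamma]+\widetilde Q_{\Gamma-\mathbb E[\Gamma]}(u).$$
Integrating the tail of $M$ gives $\mathbb E[\Gamma]\le\frac r{r-1}xy$ and $\operatorname{Var}(\Gamma)\le\frac r{r-2}xy^2$.

Rio's inequality [Rio17, Theorem 4.1] states that a sum $\Xi$ of $n$ independent copies of a centered, square integrable real variable $\xi$ satisfies
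$$\widetilde Q_\Xi(u)\le\sqrt{2\operatorname{Var}(\Xi)\log(1/u)}+\big(2+\max(4/3,r/3)\big)\Lambda_r(\xi)(n/u)^{1/r}.$$
Hence $\widetilde Q_{\Gamma-\mathbb E[\Gamma]}(u)\le C_r(xy+\Lambda(n/u)^{1/r})$. To conclude, note that
$$xy=\Lambda n^{1/r}x^{1-1/r}\le C_r\Lambda n^{1/r}\big((\log N)^{1-1/r}+u^{-1/r}\big).\qquad\square$$

### 5.4. Proofs of Section 3

We shall use the following consequence of Fubini's theorem. If $s>1$, $\mathbb E[M^s]<\infty$, and $y_j>0$ satisfies $\liminf_j y_{j+1}/y_j>1$, then
$$\sum_jy_j^{s-1}\,\mathbb E[M\mathbb 1_{M>y_j}]<\infty.\tag{5.6}$$

*Proof of Theorem 3.1.* We first recall why $\{X_{1,t}:t\in\mathcal T\}$ is totally bounded in $L^2$. By symmetrization and contraction,
$$\mathbb E\sup_{t,t'}\Big|\frac1n\sum_{i\le n}|X_{i,t}-X_{i,t'}|-\mathbb E|X_{1,t}-X_{1,t'}|\Big|\le\frac Cn\,\mathbb E\sup_t|S_{n,t}|\longrightarrow0.$$
For a fixed sample, the vectors $(X_{i,t})_{i\le n}$ form a bounded subset of $\mathbb R^n$. This gives total boundedness in $L^1$, hence in $L^2$ because $M\in L^2$.

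Fix $\varepsilon>0$ and choose $\pi$ in (5.3) so that $\sigma'\le\varepsilon$. Then $\mathbb E[W_n]=O(\sqrt n)$, so $A_n'\le A_n+O(\sqrt n)$ and $w_n'\to0$. By the Hartman–Wintner law, almost surely,
$$\max_{k\le n}W_k\le(\sigma+o(1))\sqrt{2n\log\log n}.$$

For $n\le m\le2n$ we have $A_n\le A_m\le2A_n$, so $\omega_m/\omega_n\to1$ uniformly in this range. For $n=2^j$, apply Lemma 5.2 to the primed process, with
$$N=1+\lceil A_n'/\sqrt n\,\rceil,\qquad x=3\omega_n,\qquad y=\varepsilon\sqrt{n/\omega_n}.$$
For large $n$, we have $2Ne^{-x}\le(\log n)^{-2}$, which is summable in $j$. By (5.6), so is
$$\mathbb E[\Gamma']/\sqrt{n\omega_n}=\varepsilon^{-1}y\,\mathbb E[M'\mathbb 1_{M'>y}].$$
Hence, almost surely, $D_n'\le(\sqrt6+2+o(1))\,\varepsilon\sqrt{n\omega_n}$ along the powers of 2. Since $D_n'$ is nondecreasing, $\limsup_nD_n'/\sqrt{n\omega_n}\le8\varepsilon$.

Insert these bounds in (5.3) and let $\varepsilon\to0$. The two particular cases follow from $\omega_n=O(\log n)$ and $\omega_n=O(\log\log n)$ respectively. □

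*Proof of Theorem 3.2.* For large $n$, let $m=\lfloor\rho_n^2\rfloor\le n$. Take the pair $(\Psi,X)$ of (5.5), built for the sample size $m$. It satisfies $\Psi(X)\le2$ and $\Psi(y,v)\le\sqrt m\|y\|_2+\|v\|_2$. Therefore
$$\mathbb E[\Psi(S_k)]\le2\min(k,\sqrt{mk})\quad\text{for all }k.$$

Let $\theta=m/n$ and $X^n:=\eta X/(2\sqrt\theta)$, where $\eta$ is an independent Bernoulli variable of parameter $\theta$. Then $\mathbb E[\Psi(X^n)^2]\le1$. The partial sums associated with $X^n$ can be realized as $S_{B_k}/(2\sqrt\theta)$, where $(B_k)$ is an independent Bernoulli random walk. By concavity and the assumptions on $(\rho_k)$,
$$\frac{\mathbb E[\Psi(S_{B_k})]}{2\sqrt\theta}\le\sqrt{km}\,\min(\sqrt{k/n},1)\le\rho_k\sqrt k\quad\text{for all }k.\tag{5.7}$$

Next, $|\Psi(S_{B_k})-\Psi(S_{\lfloor k\theta\rfloor})|\le2|B_k-\lfloor k\theta\rfloor|$. By Doob's inequality, the maximum of the right-hand side over $k\le n$ has expectation $O(\sqrt m)$. Also, $\lfloor k\theta\rfloor$ takes all the values $1,\dots,m$. Thus (5.5) gives $D_n(\Psi,X^n)\ge\frac14\sqrt{n\log m}$ with probability tending to 1.

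Map each example into $c_0$ through the linear forms defining $\Psi$. Apply Lemma 5.5 with $s=2$, $\delta=1$ and $b_n=\sqrt n\max(1,\varepsilon_n\sqrt{\log\rho_n})$. By (5.7), the resulting vector satisfies $\mathbb E\|S_k\|\le2\rho_k\sqrt k$ in the resulting norm. If $\rho_n=\sqrt n$, then $\theta=1$ and this vector is bounded. □

*Proof of Theorem 3.3.* (a) Put $b_n=n^{1/s}(\log n)^{1-1/s}$ and fix $\varepsilon>0$. For $n=2^j$, apply Lemma 5.2 with $N=n$, $x=3\log n$ and $y=\varepsilon(n/\log n)^{1/s}$. The exceptional probabilities are summable, and $2xy/3=2\varepsilon b_n$.

By dominated convergence, $\mathbb E[\min(M,y)^2]=o(y^{2-s})$, so $\sqrt{2Vx}=o(b_n)$. The ratios $\mathbb E[\Gamma]/b_n=\varepsilon^{1-s}y^{s-1}\mathbb E[M\mathbb 1_{M>y}]$ are summable by (5.6). Since $D_n$ is nondecreasing, $\limsup_nD_n/b_n\le4\varepsilon$ almost surely. Let $\varepsilon\to0$.

(b) Rescale the examples of Lemma 5.4 with $p=1$ by constant factors. Then apply Lemma 5.5 in $\ell_1$, with the normalization $n^{1/s}\max(1,\varepsilon_n(\log n)^{1-1/s})$. □

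### 5.5. Proofs of Section 4

We first recall a result of Rudelson and Vershynin. Let $\mathcal F$ be a class of real functions on a set $\Omega$. Let $H(\mathcal F,\varepsilon)$ be the logarithm of the largest size of an $\varepsilon$-separated subset of $\mathcal F$ in $L^2(\mu)$, maximized over finitely supported probability measures $\mu$ on $\Omega$.

A finite subset of $\Omega$ is $\varepsilon$-shattered if there is a function $g$ on it with the following property: for each partition of the subset into two parts, some $f\in\mathcal F$ satisfies $f\le g$ on the first part and $f\ge g+\varepsilon$ on the second. Let $v(\mathcal F,\varepsilon)$ be the largest size of an $\varepsilon$-shattered set.

**Theorem 5.6** ([RV06, Theorem 1.2]). *There is a universal constant $C$ such that*
$$\int_0^\infty\sqrt{H(\mathcal F,\varepsilon)}\,d\varepsilon\le C\int_0^\infty\sqrt{v(\mathcal F,\varepsilon)}\,d\varepsilon.$$

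*Proof of Theorem 4.1.* Assume $\|M\|_r=1$. Let $q>2$ be the exponent conjugate to $p$, and let $\gamma=1/p-1/2=1/2-1/q$.

Let $\mathcal F$ consist of $m\ge2$ elements of the dual ball, viewed as functions on the unit ball of $\mathcal B$. We use the known relation between type and shattering (see [MS04]). If $x_1,\dots,x_v$ are $\varepsilon$-shattered, comparing opposite partitions gives $\|\sum\pm x_i\|\ge v\varepsilon/2$ for all choices of signs. Hence $v(\mathcal F,\varepsilon)\le\min\{\log_2m,(2T_p/\varepsilon)^q\}$, and Theorem 5.6 gives
$$\int_0^\infty\sqrt{H(\mathcal F,\varepsilon)}\,d\varepsilon\le C(\log m)^\gamma.\tag{5.8}$$

Let $\mu_k$ be the probability measure giving each point $X_i/M_i$, $i\le k$, a mass proportional to $M_i^2$. Symmetrization and Dudley's bound in $L^2(\mu_k)$, applied to $\mathcal F\cup\{0\}$, yield
$$\mathbb E\max_{f\in\mathcal F}|f(S_k)|\le C\sqrt k\,(\log m)^\gamma.\tag{5.9}$$

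Suppose that $\|f(X)-f'(X)\|_2>\varepsilon$ for all distinct $f,f'\in\mathcal F$. Since $\mathbb E[M^2]\le1$, the law of large numbers shows that $\mathcal F$ is $\varepsilon$-separated in $L^2(\mu_k)$ for large $k$. Then (5.8) gives $\varepsilon\sqrt{\log m}\le C(\log m)^\gamma$, that is, $\log m\le C\varepsilon^{-q}$.

Take $\varepsilon=(\log n)^{-1/q}$. A maximal separated subset of $\mathcal T$ provides $\mathcal T_0$ and $\pi$ in (5.3), with $\sigma'\le\varepsilon$ and $\log|\mathcal T_0|\le C\log n$.

By (5.9), $\mathbb E[W_k]\le C\sqrt k(\log n)^\gamma$. The quantity $A_n$ of the class $\pm\mathcal T_0$ is thus at most $C\sqrt n(\log n)^\gamma$. Apply Theorem 2.3 to this class, with $N=1$. It shows that the Conditional Value-at-Risk of $\max_{k\le n}W_k+\mathbb E[W_n]$ obeys the bound in (a).

For the primed process, the type inequality gives $E_k'\le2\mathbb E\|S_k\|/k\le Ck^{-1/q}$, so $A_n'\le Cn^{1/p}$. Taking $\lambda=n^{1/(2q)}$ in the definition of $w_n'$, we get
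$$w_n'\le C\big(n^{-1/(2q)}+n^{-(r-2)/(2q)}\big)\le C\varepsilon^2.$$
Theorem 2.3 with $N=n$ now gives
$$\widetilde Q_{D_n'}(u)\le C\Big(\varepsilon\sqrt{n\log(2en/u)}+n^{1/r}\log n+(n/u)^{1/r}\Big).$$
Since $\varepsilon\sqrt{\log n}=(\log n)^\gamma$, inequality (a) follows from (5.3).

Apply (a) with $n=2^j$ and $u=j^{-2}$. By the Borel–Cantelli lemma and monotonicity, almost surely,
$$\limsup_n\frac{D_n}{\sqrt n(\log n)^\gamma}\le C\|M\|_r.$$
By the finite-dimensional law of the iterated logarithm, the left-hand side is unchanged if we subtract from $X$ a centered, finitely valued function of $X$. Such functions approximate $X$ in $L^r$. This proves (b). □

*Proof of Theorem 4.2.* Transport the examples of Lemma 5.4 with $s=2$ into $\mathcal B$. Extend the linear forms defining the seminorms by the Hahn–Banach theorem. After rescaling by constants independent of $n$, we have $\|X^n\|\le1$ and $\Psi_n\le\|\cdot\|$. Apply Lemma 5.5 with $b_n=\sqrt n\max(1,\varepsilon_n(\log n)^{1/p-1/2})$. □

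*Proof of Proposition 4.3.* It suffices to show that, for $0\le k<l\le n$, $h=l-k$ and all real $\lambda$,
$$\log\mathbb E\exp\big(\lambda(Z_l-Z_k-\mathbb E[Z_l-Z_k])\big)\le C\lambda^2\sqrt{nh}.\tag{5.10}$$
Indeed, the entropy integral of $\{0,\dots,n\}$ for the metric $(n|k-l|)^{1/4}$ is $O(\sqrt n)$. Dudley's bound in Orlicz norm [LT91, Chapter 11] then gives the exponential estimate. The almost sure statement follows along the powers of 2.

(i) These spaces embed isometrically into $L^1$. By approximation, we may assume that the space is $\ell_1^d$. We need the following bound for a symmetric real random walk $(R_j)$:
$$\sup_a|\mathbb P(R_{j+h}>a)-\mathbb P(R_j>a)|\le(1+\lfloor j/h\rfloor)^{-1/2}.\tag{5.11}$$
Estimates of this kind are classical [AZ88]. We give a proof in the manner of Peres [Per04].

Let $m=1+\lfloor j/h\rfloor$. Group the steps in blocks of length $h$ and condition on the remaining steps. It is then enough to compare $R=\xi_1+\dots+\xi_m$ with $R-\xi_m$, where the $\xi_i=\epsilon_i|\xi_i|$ are iid and symmetric. The variable $\phi=2\cdot\mathbb 1_{R>a}-1$ is nondecreasing in each sign $\epsilon_i$. If deleting $\xi_i$ changes $\phi$, then so does flipping $\epsilon_i$. The latter event has probability
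$$\mathbb E[\phi\,\epsilon_i]=m^{-1}\mathbb E[\phi\,(\epsilon_1+\dots+\epsilon_m)]\le m^{-1/2}.$$
This proves (5.11).

Let $g_{j,t}(a):=\mathbb E|a+S_{j,t}|$, where $t\le d$ now indexes the coordinates. By (5.11), the function $g_{j+h,t}-g_{j,t}$ has Lipschitz constant at most $2(1+\lfloor j/h\rfloor)^{-1/2}$. For $i\le k$,
$$\mathbb E_i[Z_l-Z_k]=\sum_t(g_{l-i,t}-g_{k-i,t})(S_{i-1,t}+X_{i,t}).$$
As $\|X_i\|_1\le1$, the $i$-th martingale increment of $Z_l-Z_k$ is bounded by $4(1+\lfloor(k-i)/h\rfloor)^{-1/2}$. For $k<i\le l$, it is bounded by 2. The squares of these bounds add up to at most $Ch\log(en/h)\le C'\sqrt{nh}$. The Azuma–Hoeffding inequality gives (5.10).

(ii) The case $k=0$ is Gaussian concentration, so let $k\ge1$. Let $X'$ be an independent copy of $X$, and set $X_\theta=X\cos\theta+X'\sin\theta$, where $\theta\in[0,\pi/2]$ and $\sin^2\theta=h/l$. Then $Z_l-Z_k-\mathbb E[Z_l-Z_k]$ has the law of
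$$\sqrt k\,\big(\|X_\theta\|-\|X\|\big)+(\sqrt l-\sqrt k)\big(\|X_\theta\|-\mathbb E\|X\|\big).$$
The Maurey–Pisier rotation argument [Pis86, Chapter 2], run on the arc $[0,\theta]$, gives
$$\mathbb E\exp\big(\lambda(\|X_\theta\|-\|X\|)\big)\le\exp(\lambda^2\theta^2/2).$$
Gaussian concentration controls the second term. Since $\theta\sqrt k\le\frac\pi2\sqrt h$ and $\sqrt l-\sqrt k\le\sqrt h$, the Cauchy–Schwarz inequality gives (5.10). □
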